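# On Error Accumulation in Low Rank and Sparse Compression: A Square-Root Law from a Spare Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

*Asymmetric reconstruction compresses a network layer by layer, fitting the original outputs of each layer from the already perturbed inputs. Yu, Liu, Wang and Tao combined it with low-rank plus sparse decomposition to limit the accumulation of errors. We determine how much accumulation it removes. Consider $D$ layers with $m$ output channels and 1-Lipschitz activations. Suppose that each weight matrix has a low-rank plus sparse approximation with feature error $\epsilon$, and that both matrices have spectral norm at most one. If each layer may use $\rho m$ spare ranks or dense rows, one deterministic pass has calibration error at most $\epsilon\sqrt{(1-\rho)D/\rho}$, where the usual bound is $D\epsilon$. Our recursion for the error is exactly minimax optimal, even against end-to-end retraining, when layers have sufficiently many inputs and all 1-Lipschitz activation maps are allowed. For spare rank and $\rho\le 1/16$, linear convolutional networks attain it within a factor of 12. Symmetric reconstruction with the same budget can accumulate errors linearly, and so can asymmetric pruning with per-row budgets. For bounded features and fresh calibration batches, a regularized square-root bound also holds on test data.*

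## 1. Introduction

A deep model is usually compressed one layer at a time, so each layer inherits the errors of its predecessors. Yu et al. [1] replace each weight matrix by the sum of a low-rank matrix and a sparse matrix. They fit this sum so that it maps the *compressed* input to the *original* output, an asymmetric objective that Zhang et al. [2] had used for low-rank layers. They report high accuracy before any retraining, but their theorem concerns a single layer. This leaves a question:

*If every layer is close to low-rank plus sparse, how close is the whole network, and how much of the possible gain does one asymmetric pass collect?*

The triangle inequality bounds the output error by the sum of the layer errors. We show that a spare budget replaces this sum by a root sum of squares.

The inherited error has two parts. One is orthogonal to the current input features. No weight matrix can remove it, but it is also orthogonal to the new error, so the two add in squares. The other part is a linear function of the current features. It can align with the new error, but it can be corrected, and a spare budget $\rho$ removes a fraction $\rho$ of its energy at each layer. No independence between errors is needed.

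Our results are as follows.

- **A square-root law.** For nonexpansive layers and approximations with layer errors $\epsilon_\ell$, the squared output error is at most $\frac{1-\rho}{\rho}\sum_\ell\epsilon_\ell^2$ (Theorem 1). A version covers arbitrary Lipschitz layers. Another covers test data, assuming bounded features and fresh batches (Theorem 2).
- **Optimality against retraining.** With sufficiently many inputs per layer and worst-case 1-Lipschitz activation maps, no choice of weights within the budget improves on our recursion (Theorem 3). For spare rank with $\rho\le1/16$, the same order is necessary in linear convolutional networks (Theorem 4).
- **Separations.** Symmetric low-rank plus sparse compression can accumulate errors linearly. So can asymmetric pruning that removes only two weights per row (Theorem 5).

Thus a target error $E$ permits a layer error of $E\sqrt{\rho/D}$ in place of $E/D$. The gain begins at depth about $1/\rho$.

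## 2. Related Work

**Bounds for layer-wise compression.** Parallel Net-Trim [3] has output error at most $\sum_\ell\epsilon_\ell$ on normalized networks. Its cascade version is asymmetric and has error at most $\epsilon_1\gamma^{(D-1)/2}$ for an inflation rate $\gamma>1$. That bound fixes the tolerance and does not control the number of retained weights. Zhang and Saab [4] prove recovery guarantees for low-rank layers, and Makni et al. [5] give a solver for the symmetric low-rank plus sparse objective. We know of no earlier deterministic square-root bound for the asymmetric low-rank plus sparse model, and no matching lower bound.

**Compensation of inherited errors.** Arai and Ichikawa [6] use the asymmetric objective for quantization. The closest analysis to ours is by Guo [7]. It shows that compensation does not increase the mean-square error of linear networks, under conditions that include zero-mean rounding noise. It also gives counterexamples for ReLU networks and for deterministic rounding. Both works project the inherited error onto the row space of the current features, as we do. Our bounds are deterministic and cover nonlinear networks. They compare worst cases, so they are consistent with those counterexamples.

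**Ideas from other settings.** Repeatedly removing a fixed fraction of a residual is the idea of error feedback [8]. Soltanalian [9] studies error feedback across depth in quantized computation. Comparing a greedy step with an unbiased random one goes back to Maurey [10] and Barron [11], and unbiased sampling of singular components appears in [12]. Dense rows plus a low-rank term are studied in [13]. Rank corrections are known to add along matrix products [14, 15]. Our lower bounds also use a dimension count in the style of matrix rigidity [16] and layer peeling from inverse scattering [17].

## 3. Deep Compression Model

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Columns of feature matrices index images and positions, and normalization by the sample size is absorbed into the features. Starting from data $Y_0$, the network computes

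$$X_\ell=\phi_\ell(Y_{\ell-1}),\qquad Y_\ell=f_\ell(Y_{\ell-1}):=W_\ell X_\ell+\psi_\ell(Y_{\ell-1}),\qquad \ell=1,\dots,D,$$

with $W_\ell\in\mathbf R^{m\times k}$. The map $\phi_\ell$ contains activations, pooling and patch extraction. The map $\psi_\ell$ contains skip connections.

The compressed network has the same maps and the same data, with weights $\hat W_\ell$ and features $\hat X_\ell,\hat Y_\ell$. Its error at layer $\ell$ is $e_\ell=\|Y_\ell-\hat Y_\ell\|$.

Let
$$\mathcal C(r,c)=\{L+S:\ \operatorname{rank}(L)\le r,\ \operatorname{card}(S)\le c\},$$
where $\operatorname{card}$ counts nonzero entries. Each layer has a *reference* $M_\ell\in\mathcal C(r,c)$. We compress into $\mathcal C(r+p,\,c+qk)$, which allows $p$ spare ranks and the equivalent of $q$ spare dense rows. Unless stated otherwise, $1\le p+q<m$. Put

$$\rho=\frac{p+q}{m},\qquad \beta=\frac{1-\rho}{\rho}.$$

With the target $T_\ell=Y_\ell-\psi_\ell(\hat Y_{\ell-1})$, the penalized objective of [1] is

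$$\|T_\ell-\hat W_\ell\hat X_\ell\|^2+\lambda\|W_\ell-\hat W_\ell\|^2,\qquad\lambda\ge0. \tag{1}$$

Its first term equals $e_\ell^2$.

**A special case.** A network with references is *normalized with errors $\epsilon_\ell$* if, for all $\ell$, we have $\psi_\ell=0$, the map $\phi_\ell$ is 1-Lipschitz, and

$$\|W_\ell\|_2\le1,\qquad\|M_\ell\|_2\le1,\qquad\|(W_\ell-M_\ell)X_\ell\|\le\epsilon_\ell .$$

Here $\epsilon_\ell$ is measured on the original features, so it describes layer $\ell$ in isolation. Simply using the references gives $e_D\le\sum_\ell\epsilon_\ell$.

## 4. Optimization

Our guarantee does not require a global minimizer of (1). One least-squares solve and one truncated SVD per layer suffice.

**Algorithm 1** Spending the spare budget at one layer

**Input:** $\hat X$, $T$, $W$, $M$, $p$, $q$, $\lambda$.

1. If $\lambda>0$, replace $\hat X$ by $[\hat X,\sqrt\lambda I]$ and $T$ by $[T,\sqrt\lambda W]$.
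2. Set $N=T-M\hat X$ and $\Delta=N\hat X^\dagger$.
3. Let the diagonal projection $P_\Omega$ select the $q$ rows of $\Delta\hat X$ with largest norm.
4. Let $Q$ hold the top $p$ left singular vectors of $(I-P_\Omega)\Delta\hat X$.

**Output:** $\hat W=M+P_\Omega\Delta+QQ^\top(I-P_\Omega)\Delta$.

The output lies in $\mathcal C(r+p,c+qk)$. An *asymmetric pass* processes the layers in order. At each layer it chooses any matrix in this class whose value of (1) is at most that of Algorithm 1. This includes exact minimizers and any descent method started from Algorithm 1.

**Lemma 1.** *Let $\Pi=\hat X^\dagger\hat X$ and $\Pi^\perp=I-\Pi$. With the matrices obtained after step 1, Algorithm 1 satisfies*
$$\|T-\hat W\hat X\|^2\le\|N\Pi^\perp\|^2+(1-\rho)\|N\Pi\|^2 .$$

*Proof.* Since $\Delta\hat X=N\Pi$,
$$T-\hat W\hat X=N\Pi^\perp+(I-QQ^\top)(I-P_\Omega)N\Pi,$$
and the two terms are orthogonal. Removing the $q$ largest rows of $N\Pi$ leaves at most a fraction $(m-q)/m$ of its squared norm. The remainder has rank at most $m-q$. Removing its top $p$ singular components leaves at most a further fraction $(m-q-p)/(m-q)$. The product of these fractions is $1-\rho$. ∎

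## 5. Theoretical Analysis

The remaining proofs are in the Supplementary Material. Define

$$F_\rho(e,\epsilon)^2=\max_{0\le t\le e}\left\{e^2-t^2+(1-\rho)(t+\epsilon)^2\right\},\qquad b_0=0,\quad b_\ell=F_\rho(b_{\ell-1},\epsilon_\ell). \tag{2}$$

The function $F_\rho$ is nondecreasing in both arguments and is at most $e+\epsilon$. For $\rho>0$, the identity

$$-t^2+(1-\rho)(t+\epsilon)^2=\beta\epsilon^2-\rho(t-\beta\epsilon)^2 \tag{3}$$

gives $F_\rho(e,\epsilon)^2=e^2+\beta\epsilon^2-\rho(\beta\epsilon-e)_+^2$.

**Theorem 1.** *(a) On a normalized network, every asymmetric pass with $\lambda=0$ satisfies*
$$e_D\le b_D\le\min\left\{\sum_{\ell}\epsilon_\ell,\ \Big(\frac{1-\rho}{\rho}\sum_{\ell}\epsilon_\ell^2\Big)^{1/2}\right\}.$$

*(b) On any network, suppose that $f_\ell$ is $\kappa_\ell$-Lipschitz, and let*
$$\hat\epsilon_\ell^2=\|(W_\ell-M_\ell)\hat X_\ell\|^2+\lambda\|W_\ell-M_\ell\|^2 .$$
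*Every asymmetric pass satisfies*
$$e_\ell^2+\lambda\|W_\ell-\hat W_\ell\|^2\le\kappa_\ell^2e_{\ell-1}^2+\beta\hat\epsilon_\ell^2 .$$

**Remark 1.** Suppose that $\epsilon_\ell=\epsilon>0$. Taking $t=0$ in (2) shows that $b_\ell$ eventually exceeds $\beta\epsilon$. From then on, $b_\ell^2$ grows by exactly $\beta\epsilon^2$ per layer. Hence $b_D\sim\epsilon\sqrt{\beta D}$ as $D\to\infty$.

**Remark 2.** The error bounds do not use the structure of $M_\ell$, so they also apply to quantized weights with low-rank corrections. In part (b), $M_\ell$ may be chosen after seeing $\hat X_\ell$, and no bound on its norm is needed.

Taking zero references shows that deep residual networks can be compressed with no low-rank or sparsity assumption on their weights.

**Corollary 1.** *Let $Y_\ell=Y_{\ell-1}+D^{-1}W_\ell\phi(Y_{\ell-1})$, where $\|W_\ell\|_2\le1$ and $\phi$ is 1-Lipschitz with $\phi(0)=0$. If $D\ge\beta$, an asymmetric pass with $M_\ell=0$ and $\lambda=0$ gives weights in $\mathcal C(p,qk)$ with*
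$$e_D\le52\,\|Y_0\|\sqrt{\beta/D}.$$

We can also identify exactly how much a given layer can add to the squared error, without singling out a spare budget.

**Proposition 1.** *Fix $W$ and $\hat X$, and let $\mathcal C$ have convex hull $\mathbf R^{m\times k}$. Let $\nu$ be the infimum of $\mathbb E\|(W-\tilde W)\hat X\|^2$ over finitely supported random $\tilde W\in\mathcal C$ with $\mathbb E\tilde W\hat X=W\hat X$. Then*
$$\max_Z\Big\{\inf_{\hat W\in\mathcal C}\|Z+(W-\hat W)\hat X\|^2-\|Z\|^2\Big\}=\nu .$$
*In particular, fix any $S_\ell$ and let $L_\ell$ minimize (1), with $\lambda=0$ and $\hat W_\ell=L_\ell+S_\ell$, over matrices of rank at most $r\ge1$. If $f_\ell$ is $\kappa_\ell$-Lipschitz, then*
$$e_\ell^2\le\kappa_\ell^2e_{\ell-1}^2+\frac1r\|(W_\ell-S_\ell)\hat X_\ell\|_*^2 .$$

**Remark 3.** Here $Z$ is the inherited error. The worst-case cost of a layer is therefore the least variance of an *unbiased* compression, although the pass uses no randomness. The last bound has no explicit dependence on the width. It suggests choosing the sparse component to make the nuclear norm of the pruning residual small.

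For test data, let $Y_0$ be one random input and let the maps act on each input separately. In the next theorem, $e_\ell^2$ denotes the mean of $\|Y_\ell-\hat Y_\ell\|^2$ over a new input.

**Theorem 2.** *Suppose that each $f_\ell$ is 1-Lipschitz and that $\|\phi_\ell(\cdot)\|\le R$. Let $0<\lambda\le R^2$ and $0<\delta<1/2$. Run an asymmetric pass that uses a fresh batch of $n\ge4DR^4/(\delta\lambda^2)$ independent inputs at each layer, and measure $\hat\epsilon_\ell$ on that batch. With probability at least $1-2\delta$,*
$$e_D^2\le\frac{2\beta}{\delta}\sum_{\ell}\mathbb E\,\hat\epsilon_\ell^2 .$$

## 6. Analysis on the Worst-Case Networks

We now return to normalized networks and calibration error. Table 1 summarizes the results for square layers.

Table 1. Worst-case output error for $m=k$ even, $q=0$, $1\le p\le m/16$, references in $\mathcal C(0,m)$, and $\epsilon_\ell=\epsilon$.

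| Method | Weights | Worst-case $e_D$ |
|---|---|---|
| Symmetric reconstruction | $\mathcal C(p,m)$ | $\ge D\epsilon/2$ |
| Asymmetric pruning | at most $m-2$ nonzeros per row | $\ge D\epsilon/2$ |
| Asymmetric pass | $\mathcal C(p,m)$ | $\le\epsilon\min\{D,\sqrt{D/\rho}\}$ |
| Any method, including retraining | $\mathcal C(p,m)$ | $\ge\frac{\epsilon}{12}\min\{D,\sqrt{D/\rho}\}$ |

### 6.1. Comparison with Retraining

The next two bounds apply to all choices of compressed weights in the given architecture. Supports may change, entries may be arbitrarily large, and only the final output has to be accurate.

**Theorem 3.** *Let $0\le p+q<m$ and $k>(2p+q+3)m$. For all $\epsilon_1,\dots,\epsilon_D\ge0$ and $\delta>0$, there is a normalized network with these errors and with references in $\mathcal C(0,m)$ such that every choice of $\hat W_1,\dots,\hat W_D\in\mathcal C(p,m+qk)$ has*
$$e_D\ge b_D-\delta .$$
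*If we assume only $k\ge2m$ and $0<\rho<1/5$, the same holds with $5\rho$ in place of $\rho$ in (2).*

**Remark 4.** In the first regime, $b_D$ is the exact minimax error, and one forward pass attains it. When $p=q=0$ we have $b_D=\sum_\ell\epsilon_\ell$. Some spare budget is therefore necessary for any method to beat the linear bound.

The activations in Theorem 3 are adversarial and act on the whole feature matrix. The order of growth does not depend on this freedom.

**Theorem 4.** *Let $m=k$ be even, $q=0$ and $1\le p\le m/16$. For all $D$ and $\epsilon>0$, there is a normalized network with errors $\epsilon$ and references $M_\ell=I$ such that every choice of $\hat W_1,\dots,\hat W_D\in\mathcal C(p,m)$ has*
$$e_D\ge\frac{\epsilon}{12}\min\{D,\sqrt{D/\rho}\}.$$
*The network is linear. Its weights are orthogonal $1\times1$ convolutions, and each $\phi_\ell$ is either the identity or a one-pixel shift of half the channels.*

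### 6.2. Comparison of Compression Methods

The set $\mathcal C(p,m)$ need not be closed, so in part (a) below we minimize over its closure.

**Theorem 5.** *Fix $D$ and $\epsilon>0$. In each case below, there is a normalized network with $m=k$, identity activations, references $I$ and errors $\epsilon$ on which the stated method has $e_D\ge D\epsilon/2$.*

*(a) The width $m$ is even and $1\le p\le m/16$. Each layer minimizes one of the symmetric objectives $\|W_\ell-\hat W_\ell\|$, $\|(W_\ell-\hat W_\ell)X_\ell\|$ or $\|(W_\ell-\hat W_\ell)\hat X_\ell\|$ over the closure of $\mathcal C(p,m)$.*

*(b) The width satisfies $m\ge3$. Each layer minimizes (1), with $\lambda=0$, over matrices with at most $m-2$ nonzeros in each row.*

**Remark 5.** Part (b) concerns per-row budgets. A global sparsity budget can pay for dense rows, and Theorem 1 then applies with $p=0$. Under per-row budgets, a low-rank component supplies the correction that pruning cannot.

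## 7. Conclusion

With a spare budget, asymmetric reconstruction makes the layer errors of a normalized network add in squares. In the regimes of Theorems 3 and 4, retraining cannot improve the worst case at all, or by more than a constant, respectively. These are worst-case results, and we report no experiments. The lower bounds use references with one nonzero per row. We have not determined the optimal error for fully connected networks restricted to a fixed coordinatewise activation.

## References

[1] X. Yu, T. Liu, X. Wang, and D. Tao. On compressing deep models by low rank and sparse decomposition. In *CVPR*, 2017.

[2] X. Zhang, J. Zou, K. He, and J. Sun. Accelerating very deep convolutional networks for classification and detection. *IEEE TPAMI*, 2016.

[3] A. Aghasi, A. Abdi, N. Nguyen, and J. Romberg. Net-Trim: Convex pruning of deep neural networks with performance guarantee. arXiv:1611.05162, 2016.

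[4] S. Zhang and R. Saab. Theoretical guarantees for low-rank compression of deep neural networks. arXiv:2502.02766, 2025.

[5] M. Makni, K. Behdin, Z. Xu, N. Ponomareva, and R. Mazumder. HASSLE-free: A unified framework for sparse plus low-rank matrix decomposition for LLMs. arXiv:2502.00899, 2025.

[6] Y. Arai and Y. Ichikawa. Quantization error propagation: Revisiting layer-wise post-training quantization. In *NeurIPS*, 2025.

[7] T. Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.

[8] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

[9] M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.

[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

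[11] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[12] H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. In *NeurIPS*, 2018.

[13] V. Szolnoky. D-SLR: The disjoint row-sparse plus low-rank decomposition. arXiv:2610.10636, 2026.

[14] Y. Zeng and K. Lee. The expressive power of low-rank adaptation. In *ICLR*, 2024.

[15] Y. Chen, A. Li, J. Kim, and J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.

[16] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[17] A. M. Bruckstein and T. Kailath. Inverse scattering for discrete transmission-line models. *SIAM Review*, 1987.

[18] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

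[19] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

## Supplementary Material

We omit layer indices when only one layer is involved.

### A. Proofs of the Upper Bounds

**Theorem 1(a).** Assume $e_{\ell-1}\le b_{\ell-1}$. Put $\Xi=X-\hat X$ and $t=\|\Xi\Pi\|$, so that $t\le\|\Xi\|\le b_{\ell-1}$. The residual in Lemma 1 has two expressions:
$$N=WX-M\hat X=W\Xi+(W-M)\hat X=M\Xi+(W-M)X .$$
Since $\hat X\Pi^\perp=0$, the first gives $\|N\Pi^\perp\|^2\le\|\Xi\|^2-t^2$. The second gives $\|N\Pi\|\le t+\epsilon_\ell$. Lemma 1 yields
$$e_\ell^2\le b_{\ell-1}^2-t^2+(1-\rho)(t+\epsilon_\ell)^2\le b_\ell^2 .$$
The bounds on $b_D$ follow from $F_\rho(e,\epsilon)\le e+\epsilon$ and from (3). ∎

**Theorem 1(b).** Let $Z=f_\ell(Y_{\ell-1})-f_\ell(\hat Y_{\ell-1})$. Then $\|Z\|\le\kappa_\ell e_{\ell-1}$ and $T=Z+W\hat X$. After step 1 of Algorithm 1,
$$N=[Z,0]+(W-M)[\hat X,\sqrt\lambda I].$$
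The second term has norm $\hat\epsilon_\ell$ and is fixed by $\Pi$. With $t=\|[Z,0]\Pi\|$, Lemma 1 and (3) bound the objective (1) by
$$\|Z\|^2-t^2+(1-\rho)(t+\hat\epsilon_\ell)^2\le\|Z\|^2+\beta\hat\epsilon_\ell^2. \tag{4}$$
This proves the claim. ∎

**Corollary 1.** We have $\kappa_\ell\le1+1/D$ and $\|Y_\ell\|\le3\|Y_0\|$. Hence $\hat\epsilon_\ell\le(3\|Y_0\|+e_{\ell-1})/D$. Since $\beta\le D$, Theorem 1(b) gives
$$e_\ell^2\le(1+5/D)\,e_{\ell-1}^2+18\beta\|Y_0\|^2/D^2 .$$
Iterate and use $18\exp(5)<52^2$. ∎

**Proposition 1.** For an unbiased $\tilde W$,
$$\mathbb E\|Z+(W-\tilde W)\hat X\|^2=\|Z\|^2+\mathbb E\|(W-\tilde W)\hat X\|^2 .$$
An infimum is at most an average, which proves the inequality "$\le$".

For the converse, let $\mathcal V=\{\Delta\hat X:\Delta\in\mathbf R^{m\times k}\}$. For $A\in\mathcal V$, let $g(A)$ be the infimum of $\mathbb E\|(W-\tilde W)\hat X\|^2$ subject to $\mathbb E(W-\tilde W)\hat X=A$. This function is finite and convex on $\mathcal V$, and $g(0)=\nu$. Let $-2Z$ be a subgradient at zero. For $\hat W\in\mathcal C$ and $A=(W-\hat W)\hat X$,
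$$\|A\|^2\ge g(A)\ge\nu-2\langle Z,A\rangle .$$
Thus $\|Z+A\|^2-\|Z\|^2\ge\nu$.

For the last assertion, take $\mathcal C=\{S+L:\operatorname{rank}L\le r\}$. Write the SVD $A=(W-S)\hat X=\sum_i\sigma_iu_iv_i^\top$. If $A=0$, then $\nu=0$. Otherwise draw $r$ independent indices with probabilities $\sigma_i/\|A\|_*$, and let $\tilde L$ be the average of the corresponding matrices $\|A\|_*u_iv_i^\top\hat X^\dagger$. Then $\tilde L\hat X$ has mean $A$ and variance $(\|A\|_*^2-\|A\|^2)/r$. Apply the first assertion with $Z$ as in Theorem 1(b). ∎

**Theorem 2.** Condition on the earlier batches. For a new input, define $Z$ as above and put
$$\Sigma=\mathbb E\hat X\hat X^\top,\qquad G=\mathbb EZ\hat X^\top .$$
Let $\Sigma_n,G_n$ be the corresponding averages over the current batch, and let $\Delta=W-\hat W$. Then
$$e_\ell^2=\mathbb E\|Z\|^2+2\langle G,\Delta\rangle+\langle\Delta\Sigma,\Delta\rangle,\qquad\mathbb E\|Z\|^2\le e_{\ell-1}^2 .$$
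Applying (4) to the batch and cancelling the empirical mean of $\|Z\|^2$ gives
$$2\langle G_n,\Delta\rangle+\langle\Delta\Sigma_n,\Delta\rangle+\lambda\|\Delta\|^2\le\beta\hat\epsilon_\ell^2 .$$
On the event $\mathcal E_\ell=\{\|\Sigma-\Sigma_n\|\le\lambda/2\}$, it follows that
$$e_\ell^2\le e_{\ell-1}^2+\beta\hat\epsilon_\ell^2+2\|G-G_n\|\|\Delta\|-\tfrac\lambda2\|\Delta\|^2\le e_{\ell-1}^2+\beta\hat\epsilon_\ell^2+\tfrac2\lambda\|G-G_n\|^2 .$$
By independence within the batch,
$$\mathbb E\|G-G_n\|^2\le R^2e_{\ell-1}^2/n,\qquad \Pr(\mathcal E_\ell^c)\le4R^4/(n\lambda^2)\le\delta/D .$$
So $a_\ell=\mathbb E[e_\ell^2\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_\ell}]$ satisfies
$$a_\ell\le\Big(1+\frac{2R^2}{n\lambda}\Big)a_{\ell-1}+\beta\,\mathbb E\hat\epsilon_\ell^2 .$$
Since $2DR^2/(n\lambda)\le1/2$, we get $a_D\le2\beta\sum_\ell\mathbb E\hat\epsilon_\ell^2$. Markov's inequality and a union bound finish the proof. ∎

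### B. Proof of Theorem 3

We use standard facts about semialgebraic sets [18]. Closure preserves dimension, and polynomial maps do not increase it. A set with a $d$-dimensional projection and fibers of dimension at most $d'$ has dimension at most $d+d'$.

**Lemma 2.** *Let $k>m$, and let $\mathcal K\subset\mathbf R^{m\times k}$ be semialgebraic of dimension at most $d$. There is $H\in\mathbf R^{k\times(k-m)}$ with orthonormal columns such that every $\Delta\in\mathcal K$ with $\Delta H=0$ has rank at most $d/(k-m)$.*

*Proof.* Fix $i>d/(k-m)$. Consider the pairs $(\Delta,H)$ with $\Delta\in\mathcal K$ of rank $i$ and $H$ an arbitrary $k\times(k-m)$ matrix satisfying $\Delta H=0$. This set has dimension at most
$$d+(k-i)(k-m)<k(k-m).$$
Its projection to $H$ therefore has measure zero. Choose a full-rank $H$ outside these finitely many null sets, and orthonormalize its columns. ∎

Apply the lemma to the closure $\mathcal K$ of $\mathcal C(p,2m+qk)$, with $d=p(m+k)+2m+qk$.

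- If $k>(2p+q+3)m$, then $d/(k-m)<p+q+1$. Put $j=p+q$.
- If $k\ge2m$ and $p+q\ge1$, then $d/(k-m)\le5(p+q)$. Put $j=5(p+q)$.

In either case,
$$\Delta\in\mathcal K,\ \ \Delta H=0\quad\Longrightarrow\quad\operatorname{rank}\Delta\le j. \tag{5}$$
Let $b_\ell$ be given by (2) with parameter $j/m$.

**The network.** Complete $H$ to an orthogonal matrix $[H,V]$, and let $E=[I_m,0]\in\mathbf R^{m\times k}$. For large $\sigma$, set
$$X=[\sigma^2H,\ \sigma V,\ 0_{k\times m}],\qquad\mu_\ell=1-\frac{\epsilon_\ell}{\sigma\sqrt m},\qquad M_\ell=\mu_\ell E,\qquad W_\ell=M_\ell+(1-\mu_\ell)V^\top .$$
Both $M_\ell$ and $W_\ell$ have spectral norm at most one. Also $(W_\ell-M_\ell)X=[0,\ \epsilon_\ell I/\sqrt m,\ 0]$ has norm $\epsilon_\ell$. Put $Y_0=X$ and $Y_\ell=W_\ell X$.

Let $t_\ell$ attain the maximum defining $b_\ell$, and set
$$u_\ell=\sqrt{b_{\ell-1}^2-t_\ell^2},\qquad U_\ell=\frac1{\sqrt m}\,[0,\ t_\ell E^\top,\ u_\ell E^\top].$$
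Then $\|U_\ell\|=b_{\ell-1}$. Define
$$\phi_\ell(Y)=X-\min\left\{\frac{\|Y-Y_{\ell-1}\|}{b_{\ell-1}},\,1\right\}U_\ell,$$
with $\phi_\ell\equiv X$ if $b_{\ell-1}=0$. This map is 1-Lipschitz and sends $Y_{\ell-1}$ to $X$. The network is therefore normalized.

**The lower bound.** Take any sequence $\sigma\to\infty$ and any compressed weights along it. We prove by induction that $\liminf e_\ell\ge b_\ell$. The case $\ell=0$ is trivial.

By the induction hypothesis, $\hat X_\ell=X-aU_\ell$ with $a\to1$. Pass to a subsequence on which $e_\ell$ tends to its limit inferior, which we may assume finite. With $\Delta=\hat W_\ell-M_\ell$, the three column blocks of $Y_\ell-\hat Y_\ell$ are

$$-\sigma^2\Delta H,\qquad\frac{\epsilon_\ell+a\mu_\ell t_\ell}{\sqrt m}I-\sigma\Delta V+\frac{at_\ell}{\sqrt m}\Delta E^\top,\qquad\frac{au_\ell}{\sqrt m}\left(\mu_\ell I+\Delta E^\top\right).$$

Boundedness of the first two blocks gives $\|\Delta H\|=O(\sigma^{-2})$ and $\sigma\|\Delta V\|=O(1+\|\Delta\|)$. Since $[H,V]$ is orthogonal, $\|\Delta\|=O(1/\sigma)$.

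Moreover, $\sigma\Delta\in\mathcal C(p,2m+qk)$. Along a further subsequence, it converges to some $\Delta_*\in\mathcal K$ with $\Delta_*H=0$. By (5), $\Delta_*$ has rank at most $j$. The last two blocks and the Eckart–Young theorem give
$$\lim e_\ell^2\ge\Big\|\frac{\epsilon_\ell+t_\ell}{\sqrt m}I-\Delta_*V\Big\|^2+u_\ell^2\ge\Big(1-\frac jm\Big)(\epsilon_\ell+t_\ell)^2+u_\ell^2=b_\ell^2 .$$

This completes the induction. Since the compressed weights were arbitrary, all of them satisfy $e_D\ge b_D-\delta$ once $\sigma$ is large enough. ∎

### C. Proof of Theorem 4

Write $m=2h$ and divide matrices into four $h\times h$ blocks. Put
$$J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}zI&0\\0&I\end{pmatrix}.$$
The norm of a matrix polynomial in $z$ is the Euclidean norm of all its coefficients. Multiplication by $\Lambda$ preserves this norm.

**Lemma 3.** *Let $A$ be a product of $\tau$ matrices in $\mathcal C(p,m)$. If $A$ and its upper-left block are invertible, both off-diagonal blocks of $A$ have rank at most $4p\tau$.*

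*Proof.* Call a matrix *partial monomial* if it has at most one nonzero entry in each row and each column.

Every factor $L+S$ is invertible, so $\operatorname{rank}S\ge m-p$. Expanding a nonzero minor shows that $S$ has $m-p$ nonzero entries in distinct rows and columns. It has at most $p$ other nonzero entries. Each factor is therefore a partial monomial matrix plus a matrix of rank at most $2p$.

Products of partial monomial matrices are partial monomial. By telescoping, $A=C+L'$ with $C$ partial monomial and $\operatorname{rank}L'\le2p\tau$. The upper-left block of $C$ has rank at least $h-2p\tau$, so it occupies at least that many rows and columns. Each off-diagonal block of $C$ then has at most $2p\tau$ nonzero entries. Adding $L'$ proves the claim. ∎

**Lemma 4.** *Fix $B$. Suppose that real matrices $A_1,\dots,A_B$, depending on $\theta\to0$, satisfy*
$$A_B\Lambda A_{B-1}\Lambda\cdots\Lambda A_1=\Lambda^{B-1}+O(\theta).$$
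*For small $\theta$, there are invertible block-diagonal matrices $G_0,\dots,G_B$ with $G_0=G_B=I$ such that $G_i^{-1}A_iG_{i-1}=I+O(\theta)$ for all $i$.*

*Proof.* We use induction on $B$. The case $B=1$ is the hypothesis.

For $B\ge2$, write the product as $A_B\Lambda\Gamma'$, where $\deg\Gamma'\le B-2$. Split $A_B=[A',A'']$ into block columns.

The coefficient of $z^{B-1}$ in the product is $A'$ times an $h\times m$ matrix. Its first block column gives $A'G'=\binom I0+O(\theta)$ for some $h\times h$ matrix $G'$. Likewise, the constant coefficient is $A''$ times an $h\times m$ matrix. Its second block column gives $A''G''=\binom0I+O(\theta)$.

Set $G_{B-1}=\operatorname{diag}(G',G'')$. Then $A_BG_{B-1}=I+O(\theta)$, so both factors are invertible. Multiply the hypothesis on the left by $(A_BG_{B-1})^{-1}$. Since $G_{B-1}$ commutes with $\Lambda$, we obtain
$$\Lambda G_{B-1}^{-1}\Gamma'=\Lambda^{B-1}+O(\theta).$$
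Hence $G_{B-1}^{-1}\Gamma'=\Lambda^{B-2}+O(\theta)$, and the induction hypothesis applies. ∎

**The network.** Let $\tau=\lfloor1/(16\rho)\rfloor\ge1$ and $B=\lceil D/\tau\rceil$. Divide the layers into $B$ consecutive groups of lengths $\tau_i\le\tau$. Every weight is the rotation $\exp(\theta J)$. Between groups, shift the first $h$ channels cyclically by one pixel. All other activations are the identity.

The data are $m$ one-dimensional images with $B$ pixels. The $i$-th image is an impulse of height $s$ in channel $i$ at pixel zero. All maps are isometries, so
$$\|(W_\ell-I)X_\ell\|=2\sin(\theta/2)\,s\sqrt m .$$
Choose $s$ to make this equal to $\epsilon$. Then $s\theta\sqrt m\to\epsilon$ as $\theta\to0$.

The output lists the coefficients of $s\Gamma$, where
$$\Gamma=\exp(\tau_B\theta J)\,\Lambda\cdots\Lambda\,\exp(\tau_1\theta J).$$
A compressed network similarly produces $s\hat\Gamma$, where $\hat\Gamma=A_B\Lambda\cdots\Lambda A_1$ and $A_i$ is the product of its weights in group $i$. Thus $e_D=s\|\Gamma-\hat\Gamma\|$.

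**The lower bound.** Consider any sequence $\theta\to0$ and any compressed weights for which $e_D$ stays bounded. Then $\hat\Gamma=\Lambda^{B-1}+O(\theta)$. By Lemma 4,
$$G_i^{-1}A_iG_{i-1}=I+E_i,\qquad E_i=O(\theta).$$

The matrices $G_i$ cancel in $\hat\Gamma$, and they do not change the rank of any block. In particular, $A_i$ and its upper-left block are invertible. By Lemma 3, the off-diagonal blocks of $E_i$ have rank at most $4p\tau_i\le h/2$.

Expanding the products gives
$$\Gamma-\hat\Gamma=\sum_{i=1}^B\Lambda^{B-i}(\theta\tau_iJ-E_i)\Lambda^{i-1}+O(\theta^2).$$
In the lower-left block, term $i$ multiplies $z^{i-1}$. In the upper-right block, it multiplies $z^{B-i}$. Different groups therefore cannot cancel in these blocks. By Eckart–Young, each of the two blocks of term $i$ has squared norm at least $\theta^2\tau_i^2h/2$. Since $s\theta^2\to0$,
$$\liminf e_D^2\ge\frac{\epsilon^2}2\sum_i\tau_i^2\ge\frac{\epsilon^2D^2}{2B}.$$

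If $D\le\tau$, then $B=1$. Otherwise $B\le2D/\tau\le64\rho D$. In both cases,
$$\liminf e_D^2\ge\frac{\epsilon^2}{128}\min\{D^2,D/\rho\}.$$
As $128<12^2$, every sufficiently small $\theta$ gives the required network. ∎

### D. Proof of Theorem 5

**Part (a).** The sets $\mathcal K_\theta=(\overline{\mathcal C(p,m)}-I)/\theta$ are closed and contain zero. By compactness of set convergence [19, Theorem 4.18], they converge along some sequence $\theta\to0$ to a closed set $\mathcal K_0$. This means that every point of $\mathcal K_0$ is a limit of points of $\mathcal K_\theta$, and every cluster point of such points lies in $\mathcal K_0$.

By Lemma 3 with $\tau=1$, the off-diagonal blocks of each element of $\mathcal K_0$ have rank at most $4p$. Therefore
$$\operatorname{dist}(J,\mathcal K_0)^2\ge2(h-4p)\ge\|J\|^2/2 .$$

Consider the open set of matrices $K$ with $K+K^\top\prec0$ and $\operatorname{dist}(K,\mathcal K_0)>\|K\|/2$. It contains $J-\eta I$ for small $\eta>0$. Almost every matrix has a unique nearest point in $\mathcal K_0$, because the distance function is differentiable almost everywhere. Choose such a $K$ in the open set, with nearest point $K_*$.

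Let $W_\ell=I+\theta K$ and $Y_0=sI$, where $s=\epsilon/(\theta\|K\|)$. For small $\theta$ we have $\|W_\ell\|_2\le1$, and the network is normalized with errors $\epsilon$.

We show by induction that $\hat W_\ell=I+\theta K_*+o(\theta)$. If this holds for the earlier layers, then $X_\ell/s$ and $\hat X_\ell/s$ both equal $I+O(\theta)$. After rescaling, each of the three objectives is within a factor $1+O(\theta)$ of $\|K-(\hat W_\ell-I)/\theta\|$. So $(\hat W_\ell-I)/\theta$ is bounded, and each of its cluster points is a nearest point to $K$ in $\mathcal K_0$. Uniqueness proves the claim.

Expanding the products now gives
$$e_D\to D\epsilon\,\frac{\|K-K_*\|}{\|K\|}>\frac{D\epsilon}2 .$$
This holds for every choice of minimizers, so a sufficiently small $\theta$ in the sequence suffices.

**Part (b).** Let $v=(1,\dots,1)^\top/\sqrt m$. Fix $\theta\in(0,1)$ with $1-(1-\theta)^D>D\theta/2$. Put
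$$W_\ell=W=I-\theta vv^\top,\qquad Y_0=\sigma(I-vv^\top)+(\epsilon/\theta)\,vv^\top,$$
and let $\sigma\to\infty$. The network is normalized with errors $\epsilon$. Since $I$ is feasible at every layer, $e_\ell\le\ell\epsilon$.

Let $A_\ell=\hat W_\ell\cdots\hat W_1$ and $A_0=I$. Because $(W^\ell-A_\ell)Y_0$ is bounded, $A_\ell$ is bounded and converges to the identity on $v^\perp$.

Suppose that $A_{\ell-1}\to I$. Then $\hat W_\ell=A_\ell A_{\ell-1}^{-1}$ is bounded, and each of its cluster points has the form $I+uv^\top$. Such a point has at most $m-2$ nonzeros in each row, so each row contains an off-diagonal zero. All entries of $v$ are nonzero, which forces $u=0$. Hence $A_\ell\to I$.

By induction $A_D\to I$, and
$$e_D\ge\|(W^D-A_D)Y_0v\|\to\frac\epsilon\theta\left(1-(1-\theta)^D\right)>\frac{D\epsilon}2 .$$
A sufficiently large $\sigma$ gives the required network. ∎
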